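# Approximability of nonconvex quadratic optimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a nonconvex quadratic function can be minimized in polynomial time over a bounded, strictly feasible affine section of a symmetric cone of rank $r$. Relative to the range of the objective, a trust-region step at the analytic center has approximation ratio $r^2$. Starting from the same center, we obtain the ratio $26\,r\ln 2r$, in any dimension, by a deterministic algorithm that is polynomial in real arithmetic. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $r^{1-\epsilon}$. This holds even for a concave objective over a product of second-order cones, of dimension quasi-polynomial in $r$. If progress is instead measured from the value at the analytic center, the exponent 2 cannot be improved unless P = NP.

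**Key words.** Jordan algebras, symmetric cone, second-order cone, nonconvex optimization, hardness of approximation.

## 1 Introduction

An attractive feature of Jordan-algebraic methods is that their estimates depend on the rank of a cone and not on its dimension. Faybusovich and Lu [FL] obtained such estimates for the nonconvex problem

$$(P)\qquad \min\ q(x)=\frac{\langle x,Qx\rangle}{2}+\langle c,x\rangle\quad\text{subject to}\quad x\in a+X,\quad x\in\overline\Omega .$$

Here $\overline\Omega$ is the cone of squares of a Euclidean Jordan algebra $V$ of rank $r$, $\Omega$ is its interior, $X$ is a subspace and $Q$ is a symmetric operator. Throughout, the feasible set $\mathcal F$ is bounded and meets $\Omega$. Let $\underline z$ and $\overline z$ be the minimum and maximum of $q$ on $\mathcal F$. We say that $x\in\mathcal F$ has *ratio* $\alpha$ if

$$q(x)-\underline z\le\Big(1-\frac1\alpha\Big)(\overline z-\underline z).\tag{1.1}$$

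Let $x_0$ be the analytic center, that is, the minimizer of $-\ln\det x$ on $\mathcal F$. Following [Ye], Lemmas 4.1 and 4.2 of [FL] show that the minimizer $x$ of $q$ over the Dikin ellipsoid at $x_0$ satisfies

$$q(x_0)-q(x)\ge\frac{q(x_0)-\underline z}{r^2}.\tag{1.2}$$

In particular, $x$ has ratio $r^2$.

For $m$ convex quadratic inequalities, a ratio of order $m^2$ goes back to Fu, Luo and Ye [FLY]. Zhang and Xia [ZX] recently sharpened it to exactly $m^2$. Semidefinite relaxation does better for concentric ellipsoids [NRT], or when a point lying deep inside every ellipsoid is available [Ts]. We know of no earlier bound for (P), in terms of $r$ alone, that is better than order $r^2$. In the other direction, the hardness factors proved for polyhedra in [BR] and [Bh] are smaller than every power of the number of constraints.

We determine the right power of $r$, subject to standard complexity assumptions.

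* Given the analytic center, the ratio $26\,r\ln2r$ can be attained for every symmetric cone with polynomially many real operations (Theorem 3.1). For $m$ convex quadratic inequalities this replaces $m^2$ by $O(m\ln 2m)$.
* Under the randomized Exponential Time Hypothesis, this ratio is optimal up to a factor $r^{o(1)}$, already for products of second-order cones of quasi-polynomial dimension (Theorem 4.1).
* Unless P = NP, the exponent 2 in the stronger inequality (1.2) is optimal (Theorem 5.1).

A useful example, and the only algebra needed for Theorem 4.1, is $R\times R^p$ with the product

$$(t,v)\circ(t',v')=(tt'+v^Tv',\ tv'+t'v).$$

Its cone of squares is the second-order cone $\{t\ge\|v\|\}$, and its identity is $(1,0)$. Its rank is 2 for every $p\geq1$.

## 2 Symmetric cones and Jordan algebras

Our notation follows [FK]. The identity is $e$, the scalar product is $\langle x,y\rangle=tr(x\circ y)$, and $P(x)$ is the quadratic representation. We write $x\preceq y$ if $y-x\in\overline\Omega$. The largest absolute value of an eigenvalue of $x$ is denoted by $\|x\|_\infty$.

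**Lemma 2.1.** *(a) $P(x)\overline\Omega\subseteq\overline\Omega$ for every $x\in V$. If $x\in\Omega$, then $P(x^{-1/2})$ is an automorphism of $\Omega$ that maps $x$ to $e$.*

*(b) $(P(x)y)^2=P(x)P(y)x^2$.*

For (a) see [FK]. Part (b) is the fundamental formula $P(P(x)y)=P(x)P(y)P(x)$ applied to $e$.

**Lemma 2.2.** *Let $f(x)=tr\exp(x)$. For all $u,h\in V$,*

$$\frac{f(u+h)+f(u-h)}2\le f\Big(u+\frac\pi4h^2\Big).$$

*Proof.* Let $x=\sum\lambda_ie_i$ be a spectral decomposition, and let $h=\sum_{i\le j}h_{ij}$ be the associated Peirce decomposition. By the differentiation formulas for spectral functions (see [SS]), $f'(x)=\exp(x)$ and

$$\langle h,f''(x)h\rangle=\sum_{i\le j}\frac{\exp\lambda_i-\exp\lambda_j}{\lambda_i-\lambda_j}\,\|h_{ij}\|^2 ,$$

where the quotient means $\exp\lambda_i$ if $\lambda_i=\lambda_j$. The quotient is positive and at most $(\exp\lambda_i+\exp\lambda_j)/2$. Moreover, $\exp(x)\circ h_{ij}=\frac12(\exp\lambda_i+\exp\lambda_j)h_{ij}$. Hence $f$ is convex and

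$$\langle h,f''(x)h\rangle\le\langle f'(x),h^2\rangle .\tag{2.1}$$

Let $\xi$ be a standard normal variable and put $x_s=u+\sqrt s\,\xi h+(1-s)h^2/2$ for $0\le s\le1$. Gaussian integration by parts and (2.1) give

$$\frac d{ds}Ef(x_s)=\frac12E\big[\langle h,f''(x_s)h\rangle-\langle f'(x_s),h^2\rangle\big]\le0 .$$

Thus $Ef(u+\xi h)\le f(u+h^2/2)$. Replace $h$ by $\sqrt{\pi/2}\,h$ and apply Jensen's inequality conditionally on the sign of $\xi$. Since $E|\xi|=\sqrt{2/\pi}$, the lemma follows. □

The next lemma is a Jordan-algebraic form of the bound for matrix Rademacher series [Tr]. It is made deterministic by a pessimistic estimator, as in [WX].

**Lemma 2.3.** *Suppose that $\sum_{j=1}^nh_j^2\preceq\beta e$, where $\beta>0$. With $O(n)$ evaluations of $f$ one can find signs $\delta_j=\pm1$ such that*

$$\Big\|\sum_j\delta_jh_j\Big\|_\infty\le\sqrt{\pi\beta\ln 2r}.$$

*Proof.* For $\theta>0$ let

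$$\Psi_k=\sum_{\pm}f\Big(\pm\theta\sum_{j\le k}\delta_jh_j+\frac{\pi\theta^2}4\sum_{j>k}h_j^2\Big).$$

By Lemma 2.2, the mean of $\Psi_k$ over $\delta_k=\pm1$ is at most $\Psi_{k-1}$. Choose the signs one after another so that $\Psi_k\le\Psi_{k-1}$. Then

$$\exp\Big(\theta\Big\|\sum_j\delta_jh_j\Big\|_\infty\Big)\le\Psi_n\le\Psi_0\le2r\exp(\pi\theta^2\beta/4).$$

It remains to take $\theta^2=4\ln(2r)/(\pi\beta)$. □

## 3 Approximation algorithm

As in [FL], we assume that the analytic center is given and we use exact real arithmetic. Spectral decompositions and evaluations of elementary functions count as operations.

**Theorem 3.1.** *In this model, a deterministic algorithm finds a feasible point of (P) with ratio $26\,r\ln2r$. The number of operations is polynomial in $\dim V$.*

We first construct a convex relaxation. We may assume that $n=\dim X\ge1$, which forces $r\ge2$, and that $D=\overline z-\underline z>0$. By Lemma 2.1(a) we may also assume $x_0=e$. Optimality of $e$ for $-\ln\det$ means that $e\in X^\perp$. Hence every $x\in\mathcal F$ has trace $r$, its eigenvalues lie in $[0,r]$, and

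$$x^2\preceq rx .\tag{3.1}$$

Let $b_1,\dots,b_n$ be an orthonormal basis of $X$ and write $x=e+\sum\mu_ib_i$. Replacing $\mu\mu^T$ by a matrix variable $Z$ in $q$ and in (3.1), we obtain

$$\begin{aligned}(R)\qquad\min\quad& q(e)+\langle Qe+c,x-e\rangle+\frac12\sum_{i,j}Z_{ij}\langle b_i,Qb_j\rangle\\ \text{subject to}\quad&2x-e+\sum_{i,j}Z_{ij}\,b_i\circ b_j\preceq rx,\\ &Z-\mu\mu^T\ \text{is positive semidefinite}.\end{aligned}$$

By (3.1), the optimal value of (R) is at most $\underline z$.

**Lemma 3.1.** *With polynomially many operations one can find $x\in\mathcal F$ and $g_1,\dots,g_n\in X$ such that $\langle g_i,Qg_j\rangle=0$ for $i\ne j$ and*

$$\sum_jg_j^2\preceq rx,\qquad q(x)+\frac12\sum_j\langle g_j,Qg_j\rangle\le\underline z+\frac D2.\tag{3.2}$$

*Proof.* For a unit vector $u\in X$, both points $e\pm u$ are feasible. Hence $|\langle Qe+c,u\rangle|\le D/2$ and $|\langle u,Qu\rangle|\le2D$. Taking traces in (R) gives $\|\mu\|^2\le tr\,Z\le r^2$. So the objective of (R) stays within $2r^2D$ of $q(e)$.

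The point $\mu=0$, $Z=I/(2n)$ is strictly feasible, at distance at least $1/\mathrm{poly}(n,r)$ from the boundary. By a Schur complement, (R) is a linear problem over a symmetric cone. A path-following method [NN] therefore finds, in polynomially many operations, a feasible $(\mu,Z)$ of relative accuracy $1/(8r^2)$. Its value is at most $\underline z+D/2$.

Regard $C=Z-\mu\mu^T$ as an operator on $X$, and let $Q_X$ be the compression of $Q$ to $X$. Take an orthonormal eigenbasis $u_j$ of $C^{1/2}Q_XC^{1/2}$ and put $g_j=C^{1/2}u_j$. These vectors are $Q$-orthogonal and $C=\sum g_jg_j^T$. The first constraint of (R) now reads

$$x^2+\sum_jg_j^2\preceq rx .$$

In particular $x\succeq0$, so $x\in\mathcal F$. The objective of (R) equals $q(x)+\frac12\sum\langle g_j,Qg_j\rangle$. □

Because of the $Q$-orthogonality, the quadratic form takes the same value on all signed sums of the $g_j$. This device comes from [NRT]. We take the signed step from the midpoint of $e$ and $x$, where there is enough room for it.

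*Proof of Theorem 3.1.* Let $y=(e+x)/2\in\mathcal F$. Then $y^{-1}\preceq2e$ and $x\preceq2y$. Put $h_j=P(y^{-1/2})g_j$. By Lemma 2.1 and (3.2),

$$\sum_jh_j^2=P(y^{-1/2})\sum_jP(g_j)y^{-1}\preceq2P(y^{-1/2})\sum_jg_j^2\preceq2rP(y^{-1/2})x\preceq4re .$$

Lemma 2.3 gives $g=\sum\delta_jg_j$ with $\|P(y^{-1/2})g\|_\infty\le1/\tau$, where $\tau=(4\pi r\ln2r)^{-1/2}$. Thus $P(y^{-1/2})(y\pm\tau g)\succeq0$, and both points $y\pm\tau g$ are feasible. The better of them, $x'$, satisfies

$$q(x')\le q(y)+\frac{\tau^2}2\langle g,Qg\rangle\le\overline z+\frac{\tau^2}2\sum_j\langle g_j,Qg_j\rangle .$$

Let $\widehat x$ be the better of $x$ and $x'$. By (3.2),

$$\frac D2\le\overline z-q(x)-\frac12\sum_j\langle g_j,Qg_j\rangle\le(1+\tau^{-2})\big(\overline z-q(\widehat x)\big).$$

Finally, $2(1+4\pi r\ln2r)\le26\,r\ln2r$ for $r\ge2$. □

The steps are collected below.

**Algorithm 3.1.** Scale the problem so that $x_0=e$.

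1. Solve (R) approximately and compute $x,g_1,\dots,g_n$ as in Lemma 3.1.
2. Put $y=(e+x)/2$ and choose signs $\delta_j$ for the vectors $P(y^{-1/2})g_j$ by Lemma 2.3.
3. Return the best of the three points $x$ and $y\pm(4\pi r\ln2r)^{-1/2}\sum\delta_jg_j$.

**Corollary 3.1.** *Let a bounded set be defined by a strictly feasible system of $m$ convex quadratic or second-order cone inequalities. Given its analytic center, any quadratic function can be minimized over it with ratio $52\,m\ln4m$ in polynomially many operations.*

*Proof.* For affine $\ell$, the inequality $\|Au\|^2\le\ell(u)$ says that $\big(\frac{\ell(u)+1}2,\frac{\ell(u)-1}2,Au\big)$ lies in a second-order cone. The determinant of this element is $\ell(u)-\|Au\|^2$, so the analytic center is unchanged. The resulting affine map into the product of the $m$ algebras is injective, since the set is bounded. Apply Theorem 3.1 with $r=2m$. □

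## 4 Lower bound for second-order cones

The randomized Exponential Time Hypothesis states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$. By the sparsification lemma [IPZ], it also excludes time $2^{o(s)}$ for formulas with $s$ clauses. From now on the data are rational and time is measured in the Turing model.

**Theorem 4.1.** *Assume the randomized Exponential Time Hypothesis. There is a constant $C$ such that no polynomial-time algorithm, deterministic or randomized, attains the ratio*

$$r\exp\big(-C\sqrt{\ln r\,\ln\ln r}\,\big)$$

*on all instances of (P) with large $r$. In particular, the ratio $r^{1-\epsilon}$ is unattainable for every $\epsilon>0$. This remains true when*

* *$\overline\Omega$ is a product of second-order cones and $\dim V\le\exp((\ln r)^{O(1)})$,*
* *the analytic center is $e$, and*
* *$-q$ is the sum of the squares of some of the coordinates.*

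A single second-order cone controls the sum of very many squares and adds only 2 to the rank. We introduce one variable for each local solution of a constraint system. The cones make it expensive to spread the squares of these variables over many different patterns of values. A combinatorial lemma shows that, in an unsatisfiable system, a short list of values supports local solutions in only a few places.

We use Dinur's quasi-linear PCP theorem, together with her degree reduction [D], in the following form. There are constants $\gamma_0>0$ and $\Delta$, a finite alphabet, and a polynomial-time map from 3-CNF formulas with $s$ clauses to constraint systems on $N\le s(\ln s)^{O(1)}$ variables over this alphabet. Each constraint involves two distinct variables, and each variable occurs in at most $\Delta$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $\gamma_0N$ constraints. Taking disjoint copies if necessary, we assume that $N$ is large.

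We first make the system dense, in the spirit of birthday repetition [AIM]. Assign the variables independently and uniformly to $d=\lceil N^{1/5}\rceil$ blocks. The expected number of constraints inside a given block, or between two given blocks, is at most $\Delta N/d^2$. By the bounded differences inequality, this number exceeds $2\Delta N/d^2$ with probability at most $\exp(-2N/d^4)$. With probability $1-o(1)$ no such excess occurs, and every block has at most $2N/d$ variables. These conditions are easy to check, and we fix a partition that satisfies them.

A *label* is a block together with an assignment to its variables. Two labels of different blocks *conflict* if they violate a constraint joining these blocks. If the formula is satisfiable, we can choose one label in each block without conflicts.

Suppose that the formula is unsatisfiable. At most $2\Delta N/d\le\gamma_0N/2$ constraints lie inside blocks. Hence, with $\gamma=\gamma_0/(2\Delta)$,

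$$\text{every choice of one label per block has at least }\gamma d^2\text{ ordered conflicting pairs.}\tag{4.1}$$

A *solution* on a set $I$ of blocks is a conflict-free set of labels, one for each block of $I$. A set $\mathcal L$ of labels *covers* $I$ if it contains a solution on $I$. Put

$$\lambda=\lceil N^{1/20}\rceil,\qquad m=4^\lambda,\qquad \tau=\Big\lfloor\frac{4(1+\ln m)}\gamma\Big\rfloor,\qquad \kappa=\Big\lceil\frac4\gamma(\tau+1)\ln(m+1)\Big\rceil .$$

Thus $\kappa=O(N^{1/10})$. A *sample* is the set of blocks obtained in $\kappa$ independent uniform draws. The proof of the next lemma is a weighted version of the container argument of Kleitman and Winston [KW].

**Lemma 4.1.** *Suppose that (4.1) holds and $|\mathcal L|\le m$. Then $\mathcal L$ covers a sample with probability at most $1/m$.*

*Proof.* For $\mathcal C\subseteq\mathcal L$, let $\mathcal C_j$ be its part in block $j$. Give each label of $\mathcal C_j$ the weight $1/|\mathcal C_j|$, and define

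$$\Phi(\mathcal C)=\sum_{j=1}^d\ \sum_{i=1}^{|\mathcal C_j|}\frac1i .$$

Then $0\le\Phi\le d(1+\ln m)$. Deleting labels of total weight $w$ decreases $\Phi$ by at least $w$. Call $\mathcal C$ *final* if at least $\gamma d/4$ of its parts are empty.

Suppose that $\mathcal C$ is not final. Choose a label independently and uniformly from each nonempty part, and choose arbitrary labels in the other blocks. Fewer than $\gamma d^2/2$ ordered pairs of blocks involve an empty part. Taking expectations in (4.1) gives

$$\sum_{y\in\mathcal C}w(y)W(y)\ge\frac{\gamma d^2}2,$$

where $w(y)$ is the weight of $y$ and $W(y)\le d$ is the total weight of the labels of $\mathcal C$ that conflict with $y$. Call $y$ *rich* if $W(y)\ge\gamma d/4$. The other labels contribute at most $\gamma d^2/4$ to the sum. Hence the rich labels have total weight at least $\gamma d/4$.

We allow two kinds of move from a set that is not final:

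* select a rich label and delete all labels that conflict with it;
* delete all rich labels.

Each move decreases $\Phi$ by at least $\gamma d/4$. The sequences of moves starting at $\mathcal L$ therefore form a tree of depth at most $\tau$. It has at most $(m+1)^\tau$ leaves, and all of them are final.

Every solution $\sigma\subseteq\mathcal L$ is contained in a leaf. Indeed, if $\sigma$ contains a rich label, make the first move with that label, and otherwise make the second move. Neither move deletes an element of $\sigma$. So a covered sample avoids the empty parts of some leaf. The probability of this is at most $(m+1)^\tau\exp(-\gamma\kappa/4)\le1/m$. □

We need four more parameters:

$$k=\big\lceil\sqrt{\lambda/\ln\lambda}\,\big\rceil,\qquad L=2^{\lceil4\lambda/k\rceil},\qquad U=NdL,\qquad T=32N .$$

Then $L^k\ge m^2$ and, for large $N$, $dL\le m$.

For a set $J$ of at most $k$ blocks, a *pattern on $J$* is a set consisting of one label for each block of $J$. The case $J=\emptyset$ is included. There are $\exp(O(kN/d))<\exp(N)$ patterns in all. The numbers $u=1,4,16,\dots,m$ will be called *scales*.

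Draw independent samples $I_1,\dots,I_m$. For every scale $u$, also draw independent uniformly random functions $h_{u,1},\dots,h_{u,T}$ from the set of all patterns to $\{1,\dots,u\}$.

**Lemma 4.2.** *Suppose that (4.1) holds. With probability $1-o(1)$:*

*(a) every set of at most $dL$ labels covers $I_i$ for fewer than $U$ indices $i$;*

*(b) for every scale $u$ and every set $S$ of $u$ patterns, $\ \frac1T\sum_{l=1}^T|h_{u,l}(S)|\ge u/8$.*

*Proof.* (a) By Lemma 4.1, a fixed set fails with probability at most $\binom mUm^{-U}\le1/U!$. There are at most $\exp(NdL)=\exp(U)$ sets, and $\exp(U)/U!\to0$.

(b) For each $l$, reveal the values of $h_{u,l}$ on $\lceil u/2\rceil$ elements of $S$, one at a time. Each value is new with conditional probability at least $1/2$. Thus $\sum_l|h_{u,l}(S)|$ dominates a binomial variable with $T\lceil u/2\rceil$ trials and success probability $1/2$. By Hoeffding's inequality, it is less than $Tu/8$ with probability at most $\exp(-Tu/16)=\exp(-2Nu)$. There are at most $\exp(Nu)$ sets $S$. Summing over $S$ and $u$ finishes the proof. □

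We now define the optimization problem. It has a variable $v_\omega$ for each pair $\omega=(i,\sigma)$, where $1\le i\le m$ and $\sigma$ is a solution on $I_i$. For each triple $\theta=(J,u,l)$, where $|J|\le k$, $u$ is a scale and $1\le l\le T$, it has variables $t_{\theta,1},\dots,t_{\theta,u}$.

Given $\theta$, split $\{1,\dots,m\}$ into $m/u$ intervals of length $u$. For such an interval $G$ and $1\le b\le u$, let $v[\theta,b,G]$ be the vector of those $v_{(i,\sigma)}$ for which

$$i\in G,\qquad J\subseteq I_i,\qquad h_{u,l}(\sigma|_J)=b .$$

If there are none, let it consist of a single zero. The problem is

$$\begin{aligned}(S)\qquad\min\quad&-\sum_\omega v_\omega^2\\ \text{subject to}\quad&\sum_{b=1}^ut_{\theta,b}=1&&\text{for all }\theta,\\ &\|v[\theta,b,G]\|\le\sqrt u\;t_{\theta,b}&&\text{for all }\theta,b,G .\end{aligned}$$

The constraints with $J=\emptyset$ and $u=1$ say that $\sum_\sigma v_{(i,\sigma)}^2\le1$ for every $i$. So the feasible set is bounded and $\|v\|^2\le m$ on it.

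To put (S) in the form (P), let $x$ have the components $(u\,t_{\theta,b},\ \sqrt u\,v[\theta,b,G])$, one second-order cone for each $(\theta,b,G)$. This linear map is injective and has integer coefficients. The components with $\theta=(\emptyset,1,1)$ contain each $v_\omega$ exactly once, so the objective has the required form.

The feasible point $v=0$, $t_{\theta,b}=1/u$ is mapped to $e$. The trace of $x$ is constant on the affine subspace, so $e$ is the analytic center. Each $\theta$ contributes exactly $m$ cones, and therefore

$$2m\le r\le2m\,(d+1)^k(\lambda+1)T .\tag{4.2}$$

**Lemma 4.3.** *If the formula is satisfiable, then $\underline z=-m$ and $\overline z=0$.*

*Proof.* Let $\sigma^*$ be a conflict-free choice of labels for all blocks. Put $v_{(i,\sigma)}=1$ if $\sigma\subseteq\sigma^*$, and $t_{\theta,b}=1$ if $b=h_{u,l}(\sigma^*|_J)$. Set all other variables to zero. The vector $v[\theta,b,G]$ has at most $u$ nonzero entries, and it vanishes unless $t_{\theta,b}=1$. Hence this point is feasible, and $\|v\|^2=m$. The value 0 is attained at $e$. □

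**Lemma 4.4.** *If (a) and (b) of Lemma 4.2 hold, then every feasible point of (S) satisfies*

$$\|v\|^2\le(d+1)^k\big(192(\lambda+1)U+64\big).$$

*Proof.* For a set $\rho$ of labels let

$$M(\rho)=\sum_{(i,\sigma):\ \sigma\supseteq\rho}v_{(i,\sigma)}^2 .$$

Then $M(\emptyset)\le m$. To each $\omega=(i,\sigma)$ with $v_\omega\ne0$ we assign a pattern $\rho(\omega)\subseteq\sigma$. Start with $\rho=\emptyset$. As long as $|\rho|<k$ and some $y\in\sigma\setminus\rho$ satisfies $M(\rho\cup\{y\})\le M(\rho)/L$, add such a label $y$ to $\rho$. Define

$$w(\rho)=\sum_{\omega:\ \rho(\omega)=\rho}v_\omega^2,\qquad\text{so that}\qquad\|v\|^2=\sum_\rho w(\rho).$$

Consider a pattern with $w(\rho)>0$. If $|\rho|=k$, then

$$w(\rho)\le M(\rho)\le mL^{-k}\le1/m.\tag{4.3}$$

If $|\rho|<k$, then every $(i,\sigma)$ assigned to $\rho$ satisfies

$$\sigma\subseteq\mathcal L_\rho:=\{y:\ M(\rho\cup\{y\})>M(\rho)/L\}.$$

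The sum of $M(\rho\cup\{y\})$ over the labels $y$ of one block is at most $M(\rho)$. Hence $|\mathcal L_\rho|\le dL$. By (a), fewer than $U$ indices $i$ contribute to $w(\rho)$. Consequently,

$$\text{if }|\rho|<k,\text{ then a single index }i\text{ contributes at least }w(\rho)/U.\tag{4.4}$$

Fix $J$. Order the patterns on $J$ so that their values $w(\rho)$ are $w_1\ge w_2\ge\cdots$, and continue this sequence by zeros. We estimate its first $m$ terms and its tail separately.

*The first $m$ terms.* If $|J|=k$, their sum is at most 1 by (4.3). Let $|J|<k$, and let $u$ be a scale with $w_u>0$. Let $S$ consist of the first $u$ patterns. By (b), there is $l$ with $|h_{u,l}(S)|\ge u/8$. Put $\theta=(J,u,l)$.

For $b\in h_{u,l}(S)$, choose $\rho\in S$ with $h_{u,l}(\rho)=b$. Let $G$ be the interval containing the index given by (4.4). The constraint $(\theta,b,G)$ yields $u\,t_{\theta,b}^2\ge w_u/U$. Therefore

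$$1=\sum_bt_{\theta,b}\ge\frac u8\sqrt{\frac{w_u}{uU}},$$

that is, $u\,w_u\le64U$. The terms $w_j$ with $u\le j<4u$ have sum at most $3u\,w_u$, and there are $\lambda+1$ scales. In both cases we obtain

$$\sum_{j\le m}w_j\le192(\lambda+1)U.\tag{4.5}$$

*The tail.* Let $Y=\sum_{p\ge1}w_{pm}$. By monotonicity, $\sum_{j>m}w_j\le mY$. Suppose that $Y>0$. For each $p$ with $w_{pm}>0$, let $S_p$ consist of the patterns numbered $(p-1)m+1,\dots,pm$. Put

$$Y_{l,b}=\sum_{p:\ b\in h_{m,l}(S_p)}w_{pm}\ \le\ Y .$$

For $\theta=(J,m,l)$ there is only one interval $G$. Hence $m\,t_{\theta,b}^2$ is at least the sum of $w(\rho)$ over all patterns $\rho$ on $J$ with $h_{m,l}(\rho)=b$. This sum is at least $Y_{l,b}$, so

$$t_{\theta,b}\ge\sqrt{\frac{Y_{l,b}}m}\ge\frac{Y_{l,b}}{\sqrt{mY}} .$$

Sum over $b$, average over $l$, and apply (b) to each $S_p$:

$$1\ge\frac1{\sqrt{mY}}\sum_pw_{pm}\cdot\frac1T\sum_l|h_{m,l}(S_p)|\ge\frac{\sqrt{mY}}8 .$$

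Thus the tail is at most 64. Add this to (4.5) and sum over the at most $(d+1)^k$ sets $J$. □

*Proof of Theorem 4.1.* Each sample carries at most $\exp(O(\kappa N/d))=\exp(O(N^{9/10}))$ solutions. So (S), including the tables of the functions $h_{u,l}$, can be written down in time $\exp(O(N^{9/10}))$. Since $\ln r\ge\lambda\ge N^{1/20}$, its dimension is at most $\exp(O(\ln^{18}r))$.

We have $\ln N=O(\ln\lambda)$. Hence each of $(d+1)^k$, $L$, $U$ and $T$ is at most $\exp(O(\sqrt{\lambda\ln\lambda}))$. By (4.2) and Lemmas 4.2 and 4.4, there is a constant $C_1$ for which $\eta=\exp(C_1\sqrt{\lambda\ln\lambda})$ has two properties:

* $r\le\eta m$;
* if the formula is unsatisfiable, then with probability $1-o(1)$ every feasible point has $\|v\|^2\le\eta$.

Take $C=3C_1$. The ratio $\alpha$ in the theorem then satisfies $\alpha\le r/\eta^3\le m/\eta^2$. If the formula is satisfiable, Lemma 4.3 shows that a point with ratio $\alpha$ has $\|v\|^2\ge m/\alpha\ge\eta^2$.

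A polynomial-time algorithm with this ratio would therefore decide satisfiability, with bounded error, in time $\exp(O(N^{9/10}))=2^{o(s)}$. This contradicts the hypothesis. □

## 5 Approximation relative to the analytic center

Inequality (1.2) measures progress from $q(x_0)$, whereas (1.1) measures it from $\overline z$. The two measures lead to different exponents.

**Theorem 5.1.** *Let $0<\epsilon<1$. Unless P = NP, no deterministic polynomial-time algorithm always finds a feasible point of (P) with*

$$q(x_0)-q(x)\ge\frac{q(x_0)-\underline z}{r^{2-\epsilon}},$$

*even if $\overline\Omega=R^r_+$ and $x_0=e$.*

*Proof.* Let $A$ be the adjacency matrix of a graph on $N\ge2$ vertices with stability number $\nu$. Given $1\le k<N$, it is NP-complete to decide whether $\nu>k$. By the Motzkin–Straus theorem [MS], the minimum of $w^T(A+I)w$ on the unit simplex is $1/\nu$. Put

$$B=(2k+1)(A+I)-2\cdot\mathbf 1\mathbf 1^T,\qquad M=N^{\lceil11/\epsilon\rceil}.$$

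The entries of $B$ have absolute value at most $2N$.

For $u\in R^N$, let $x$ consist of the $N$ coordinates $1+u_i$ and of $M$ copies of $1-\mathbf 1^Tu/M$. We minimize $q=u^TBu$ subject to $x\ge0$. Here $r=N+M\le2M$. The sum of the coordinates of $x$ is constant, so the analytic center is $u=0$, and $q(x_0)=0$.

Suppose that $\nu\le k$. For feasible $u$, put $w=u+\mathbf 1\ge0$ and $S=\mathbf 1^Tw$. Then $w^TBw\ge S^2/N$, and

$$q\ge S^2/N-4N^2S-2N^3\ge-6N^5 .$$

Suppose that $\nu>k$. Then some $w$ in the unit simplex has $w^TBw\le-1/N$. The point $u=Mw$ is feasible, so $\underline z\le-M^2/N$. The algorithm would return a point with $q\le-M^\epsilon/(4N)<-6N^5$, and would thus distinguish the two cases. □

## 6 Concluding remarks

Under the randomized Exponential Time Hypothesis, the ratio $O(r\ln r)$ of Algorithm 3.1 is within a factor $r^{o(1)}$ of the best polynomial-time guarantee that can be stated in terms of the rank alone. Simple algebras of rank 2 already force this.

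The hard instances have dimension quasi-polynomial in $r$, and they use second-order cones with variable right-hand sides. Theorem 4.1 therefore makes no claim about polyhedra, about intersections of ellipsoids, or about second-order cones whose dimension is polynomial in $r$. We do not know whether its hypothesis can be weakened to P ≠ NP.
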